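\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[ruled,noline]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{D-1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}^{s,p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{The power and the limits of sampling\\ shallow ReLU networks from data pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled networks replace the training of hidden weights by drawing pairs of input points, with a probability that depends on the target values at the pair. We ask when this can compete with optimal training. We consider ReLU networks with one hidden layer of width $N$, noiseless targets, a fixed input dimension $D\ge2$, and the worst-case $L^2$ error on an interior part of the sampling domain.
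On the unit ball of $W^{s,p}$, with $p\le2$ and $D(1/p-1/2)<s<1$, we prove that drawing pairs $(a,b)$ with weight $1+|f(b)-f(a)|^p/|b-a|^{D+sp}$ attains the best convergence exponent of any network of this width. For $p<2$, data-agnostic random features and the difference-quotient distribution of Bolager et al.\ are polynomially worse. A version with $\lfloor s\rfloor+2$ function values per neuron is optimal on Besov balls up to an explicit smoothness threshold.
On Barron's class we prove the opposite. Every rule that weighs a candidate neuron by $k\ge2$ function values, and has a locally bounded normalizing constant, has exponent at most $(2k-1)/(2D)$. Two values therefore give no better exponent than data-agnostic sampling, and Barron's rate $N^{-1/2}$ requires at least $(D+1)/2$ values per neuron.
\end{abstract}

\section{Introduction}

Optimizing the hidden layer of a network is a nonconvex problem. Random feature models~\cite{rahimi} avoid it by drawing the hidden layer without looking at the target, and so they inherit the limitations of linear approximation. Bolager, Burak, Datar, Sun, and Dietrich~\cite{swim} proposed a method in between, called SWIM. Each neuron is built from two input points $a,b$, and the pair is drawn with probability proportional to
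\begin{equation}\label{eq:swim}
|f(b)-f(a)|\,/\,|b-a|.
\end{equation}
In their experiments, this often matches iterative training. They also prove that suitable pairs \emph{exist} with which every Barron function is approximated at the rate $N^{-1/2}$. They leave open how fast the random construction converges and whether a better distribution exists.

A pair carries little information about its neuron. The useful neurons are determined by integrals of $f$ over whole hyperplanes, while \eqref{eq:swim} reads two values. We study what can be achieved with such information. Our results concern one hidden ReLU layer, exact function values, and fixed $D\ge2$. Errors are worst-case $L^2$ errors on a convex set $\X'$, and pairs are drawn from a slightly larger set $\X$.

\textbf{An optimal distribution.}
We replace \eqref{eq:swim} by a constant plus the integrand of the Gagliardo seminorm of $f$. On fractional Sobolev balls with $s<1$ and $p\le 2$ that embed compactly in $L^2(\X')$, one round of sampling then has the same exponent as the globally optimal network. With clipped labels and outputs, polynomially many training points suffice. Higher smoothness, up to the threshold in \eqref{eq:adm}, is covered by a few more values on the line through the pair.

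\textbf{A gap to existing distributions.}
For $p<2$, these balls contain functions with sharp localized features. There the optimal exponent is strictly larger than that of any data-agnostic distribution, by a factor of up to $D/(D-1)$. The distribution \eqref{eq:swim} obtains none of this gain.

\textbf{The curse of dimensionality.}
On Barron's class, changing the formula \eqref{eq:swim} does not help. Under a mild condition on the normalizing constant, a rule that reads $k\ge2$ values per candidate has exponent at most $(2k-1)/(2D)$. The dimension-independent exponent in the existence theorem of~\cite{swim} is thus out of reach for all such rules with fixed $k$.

\section{Related work}

\textbf{Regarding the construction of weights,} the use of data pairs goes back to Galaris et al.~\cite{galaris}, who draw them uniformly. Our setting, including the enlarged input space, is that of~\cite{swim}.
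\textbf{Regarding target-dependent distributions,} Sonoda and Murata~\cite{sonoda} sample from the ridgelet transform of $f$, which requires integrals over the input space. Kammonen et al.~\cite{kammonen} adapt Fourier features by a Metropolis iteration, and Welper~\cite{welper} obtains Barron-type bounds for densities that locally minimize a loss. Closest to our question are Pieper, Zhang, and Zhang~\cite{pieper}, who motivate densities based on gradients and Hessians from integral representations and find experimentally that they come close to optimized networks.
\textbf{Regarding Barron functions,} optimized networks have the rate $N^{-1/2}$~\cite{barron,ema}, with optimal exponent $\frac12+\frac3{2D}$, while linear methods have exponent $\frac3{2D}$~\cite{siegelxu}. Lower bounds for linear methods do not apply to distributions that depend on $f$.
\textbf{Regarding Sobolev and Besov functions,} the rate $N^{-s/D}$ for $p=2$ is due to Petrushev~\cite{petrushev}; see Fu and Wang~\cite{fuwang} for random sigmoidal features. For $p<2$, nonlinear methods are better than linear ones~\cite{devore}. Mao, Siegel, and Xu~\cite{msx} list this regime as open for shallow networks, and Wang~\cite{wang} has since obtained sharp rates on critical Besov classes. In both of these works the weights are chosen freely. We include a lower bound for freely chosen weights in order to certify that our distribution is optimal.
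\textbf{Regarding techniques,} we use the ridgelet Parseval identity~\cite{murata,candes}, the smoothing and range properties of the Radon transform~\cite{natterer,helgason}, estimates for functions with scattered and random zeros~\cite{nww,krieg}, and Kergin interpolation~\cite{kergin,micchelli}. Testing a network against windowed plane waves is in the spirit of Eldan and Shamir~\cite{eldan}.

\section{Mathematical framework}

Let $D\ge2$, and let $\X'\subset\R^D$ be bounded, open, and convex. After scaling and translation, it contains the closed unit ball $B$. Pairs are drawn from the open $\epsilon_I$-neighborhood $\X$ of $\X'$, where $\epsilon_I>0$ is fixed. A norm without subscript is that of $L^2(\X')$. With $\phi(t)=\max\{t,0\}$, a \emph{network with $N$ neurons} is a function
\[
\Phi=c_0+\sum_{i=1}^N c_i\phi_{z_i},\qquad \phi_z(x)=\phi(\ip{\omega}{x}-t),\qquad z=(\omega,t)\in\Z:=\Sph\times\R .
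\]
By homogeneity, this includes all ReLU networks with one hidden layer of width $N$. No bounds are imposed on the parameters.

\begin{definition}[cf.~\cite{swim}]\label{def:net}
The \emph{sampled network} of the pairs $(a_i,b_i)\in\X\times\X$, $a_i\ne b_i$, has $\omega_i=(b_i-a_i)/|b_i-a_i|$ and $t_i=\ip{\omega_i}{a_i}$. Its coefficients $c_0,\dots,c_N$ minimize $\norm{f-\Phi}$.
\end{definition}

For $s>0$ put $r=\lfloor s\rfloor+1$. Let $\U$ be the unit ball of the Besov space $B^s_{p,p}(\R^D)$, with norm
\[
\norm{f}_{s,p}^p=\norm{f}_p^p+\int_{\R^D}\norm{\Delta_y^rf}_p^p\,|y|^{-D-sp}\,dy ,
\]
where $\Delta^r_y$ is the $r$th difference with step $y$. For noninteger $s$, this space is $W^{s,p}$. We set
\[
\delta=\frac1p-\frac12,\qquad \gamma=s-D\delta,\qquad
\alpha=\min\Big\{\frac{\gamma+\delta}{D},\ \frac{\gamma}{D-1}\Big\},
\]
and call $(s,p)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
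1\le p\le2\qquad\text{and}\qquad 0<\gamma<\tfrac{D+3}2-\delta .
\end{equation}
The condition $\gamma>0$ says that $\U$ is compact in $L^2(\X')$. Note that $\alpha>\gamma/D$ whenever $p<2$.

\begin{definition}\label{def:q}
For $s<1$ and $a,b\in\X$, let
\[
q_f(a,b)=\frac{|f(b)-f(a)|^p}{|b-a|^{D+sp}} .
\]
For $s\ge1$, replace the numerator by $\E_v|A_v(a,b)|^p$, where $v$ is uniform in $[-1,1]^{r+1}$ and
\[
A_v(a,b)=\det\big(1,\ v_i,\ \dots,\ v_i^{r-1},\ f(a+v_i(b-a))\big)_{i=0}^r
\]
if $2a-b\in\X$, and $A_v(a,b)=0$ otherwise. Outside $\X\times\X$ we set $q_f=0$.
\end{definition}

The determinant is a divided difference with its denominators cleared. We have $\iint q_f\le C\norm f_{s,p}^p$ (Lemma~\ref{lem:q}), so the next theorem applies to the density proportional to $1+q_f$. It also applies to the equal mixture of the uniform density and $q_f/\iint q_f$. Like \eqref{eq:swim}, this mixture is unaffected by rigid motions and by rescaling the inputs or the outputs.

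\begin{theorem}\label{thm:upper}
Let $(s,p)$ be admissible, $f\in\U$, and $N\ge2$. Draw $N$ pairs independently from a density $\pi\ge c_\pi(1+q_f)$ on $\X\times\X$, where $c_\pi>0$. If $\gamma\ne(D-1)\delta$, the sampled network satisfies
\[
\big(\E\norm{f-\Phi}^2\big)^{1/2}\le C\,N^{-\alpha}.
\]
If $\gamma=(D-1)\delta$, the bound holds with an additional factor $\log N$. The constant $C$ depends only on $D,s,p,\X',\epsilon_I$, and $c_\pi$.
\end{theorem}

\textit{Sketch of proof:} The Radon transform of $f$ in a direction $\omega$ varies only through the variation of $f$ along lines parallel to $\omega$. The pairs that produce neurons with normal $\omega$ lie on exactly these lines. We deduce that the density of sampled neurons at a hyperplane controls $f$ near that hyperplane at all scales. Hence little ridgelet energy lies where few neurons are drawn. The full proof is in Appendix~\ref{app:upper}.

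\medskip
The exponent $\alpha$ cannot be improved by training, and for $p<2$ it is not reached by the existing distributions.

\begin{theorem}\label{thm:lower}
Let $(s,p)$ be admissible and $\epsilon>0$. There is $c>0$ such that the following holds for all $N\ge1$.
\begin{enumerate}[(1)]
\item Some $f\in\U$ satisfies $\norm{f-\Phi}\ge cN^{-\alpha-\epsilon}$ for every network $\Phi$ with $N$ neurons.
\item Suppose that the hidden layer has a law that does not depend on $f$, or that the pairs are drawn independently with density proportional to \eqref{eq:swim}. Then some smooth $f\in\U$ satisfies $(\E\norm{f-\Phi}^2)^{1/2}\ge cN^{-\gamma/D}$.
\end{enumerate}
Independent uniform pairs attain the rate $N^{-\gamma/D}$ on $\U$.
\end{theorem}

\textit{Sketch of proof:} A bump of width $h$ requires neurons near almost all hyperplanes through it, roughly $h^{1-D}$ in number. One bump, and $1/h$ randomly placed bumps, give the two terms in $\alpha$. For (2), we add a bump to a linear function. The neurons drawn by \eqref{eq:swim} then have a bounded density, so they can be extracted from $O(N)$ data-agnostic ones. See Appendices~\ref{app:local} and~\ref{app:lower}.

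\medskip
For example, $D=2$, $p=4/3$, and $s=2/3$ give $\alpha=1/6$ and $\gamma/D=1/12$. To guarantee the same accuracy on this ball, \eqref{eq:swim} needs the square of the width that $1+q_f$ needs.

Theorem~\ref{thm:upper} draws pairs from the continuum. For $s<1$, Algorithm~\ref{alg} draws them from a training set. We write $[y]_L=\max\{-L,\min\{y,L\}\}$.

\begin{algorithm}[ht]
\caption{Pair sampling with the Gagliardo weight, for $s<1$.}\label{alg}
\KwData{points $x_1,\dots,x_M\in\X$, values $f(x_i)$, width $N$}
$L\gets N^{D/(4\gamma)}$; \ $\ell_0\gets L^{-p}N^{-3}$; \ $T\gets1+(2L)^p\ell_0^{-D-sp}$; \ $y_i\gets[f(x_i)]_L$\;
\For{$j=1,\dots,\lfloor M/4\rfloor$}{
$\ell\gets|x_{2j}-x_{2j-1}|$\;
accept $(x_{2j-1},x_{2j})$ with probability $\big(1+\mathbf 1_{\ell\ge\ell_0}\,|y_{2j}-y_{2j-1}|^p\ell^{-D-sp}\big)/T$\;
}
build the hidden layer from the first $N$ accepted pairs (return $0$ if there are fewer)\;
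fit $c_0,\dots,c_N$ by least squares to $\{(x_i,y_i): i>M/2,\ x_i\in\X'\}$\;
\Return $[\Phi]_L$
\end{algorithm}

\begin{theorem}\label{thm:data}
Let $(s,p)$ be admissible with $s<1$. There is a constant $C_*$ with the following property. If $f\in\U$, $N\ge2$, and the $M\ge N^{C_*}$ training points are independent and uniform in $\X$, then the output of Algorithm~\ref{alg} satisfies the error bound of Theorem~\ref{thm:upper}.
\end{theorem}

\textit{Sketch of proof:} Clipping the labels and ignoring very short pairs makes the weight polynomially bounded, without affecting the scales that matter. See Appendix~\ref{app:data}.

\medskip
We now turn to Barron's class. Its norm $\norm f_{\mathcal B}$ is the infimum of $\int(|w|_1+|b|)\,d|\nu|$ over all representations $f(x)=\int\phi(\ip wx-b)\,d\nu(w,b)$ on $\X$ by signed measures~\cite{ema}. After Theorem~\ref{thm:upper}, one may hope that another formula in place of $q_f$ is optimal here. To exclude this, we consider all formulas at once.

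\begin{definition}\label{def:rule}
A \emph{local rule of order $k$} consists of a $\sigma$-finite measure space $(O,\mu)$ of candidates, points $x_1(o),\dots,x_k(o)\in\X$, a weight $w(o,y)\ge0$, and a neuron $z(o,y)\in\Z$, all measurable. The data $y_f(o)$ are the values of $f$ at these points. At a point that is listed $j$ times, they include all derivatives of order less than $j$. The rule draws $o$ with density
\[
w(o,y_f(o))/\Lambda(f),\qquad \Lambda(f)=\int_O w(o,y_f(o))\,d\mu(o),
\]
and returns the neuron $z(o,y_f(o))$. We require that $\Lambda(f)>0$ for smooth non-affine $f$, and that $\Lambda$ is bounded on bounded subsets of $C^\infty(\overline\X)$.
\end{definition}

The weight \eqref{eq:swim} and all its positive powers give rules of order two. So does placing a hyperplane through $x$, orthogonal to $\nabla f(x)$, with weight $|\nabla f(x)|$, which is the idea behind~\cite{pieper}. The density proportional to $1+q_f$ comes from a rule of order $\lfloor s\rfloor+2$, with $o=(a,b)$ or $o=(a,b,v)$. In the next theorem the rule may depend on $N$, and its weight may be arbitrarily selective.

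\begin{theorem}\label{thm:barron}
Let $k\ge2$ and $\epsilon>0$. There is $c=c(D,k,\X,\epsilon)>0$ such that for every $N\ge1$ and every local rule of order $k$, some smooth $f$ with $\norm f_{\mathcal B}\le1$ has the following property. If $N$ neurons are drawn by the rule, then with probability at least $1/2$, all output coefficients give
\[
\norm{f-\Phi}\ge c\,N^{-\frac{2k-1}{2D}-\epsilon}.
\]
\end{theorem}

\textit{Sketch of proof:} We hide a thin ridge in a smooth random background. The background has a smaller amplitude near the ridge, so that any $k$ observations can also be explained by the background alone. This remains true for extremely unlikely observations, and hence under any reweighting. The rule therefore rarely puts a neuron near the ridge, and distant neurons cannot replace it. See Appendices~\ref{app:local} and~\ref{app:barron}.

\medskip
For $k=2$ the exponent is sharp. ReLU neurons, and thus Barron functions, lie locally in $W^{s,2}$ for every $s<3/2$. By Theorem~\ref{thm:lower}, uniform pairs therefore attain every exponent below $3/(2D)$. Table~\ref{tab} collects the results.

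\begin{table}[ht]
\caption{Best exponents of the worst-case error, for one hidden ReLU layer and admissible $(s,p)$. Entries marked $*$ are known~\cite{siegelxu,msx}.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Hidden layer & Besov ball $\U$ & Barron ball\\
\midrule
data-agnostic & $\gamma/D$ & $3/(2D)$ $^*$\\
difference quotient \eqref{eq:swim} & $\le\gamma/D$ & $\le3/(2D)$\\
best local rule & $\alpha$ (order $\lfloor s\rfloor+2$) & $3/(2D)$ (order $2$)\\
optimized & $\alpha$ & $1/2+3/(2D)$ $^*$\\
\bottomrule
\end{tabular}
\end{table}

\section{Broader impact}

This work is theoretical and contains no experiments. Its positive results are most relevant in two or three dimensions, as in scientific computing, where the gain in the exponent is largest. Its negative result cautions against citing Barron's theorem as a guarantee for sampled networks in high dimension.

\section{Conclusion}

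For one hidden ReLU layer, a few function values per neuron give the exponent of optimal training on admissible Besov balls. On Barron's class, no local rule of fixed order avoids the curse of dimensionality.

Several restrictions remain. Our distribution uses $s$, $p$, and noiseless labels. The constants depend on $D$, the size of the training set is not optimized, and we do not estimate the error up to the boundary of $\X$. Theorem~\ref{thm:barron} is a worst-case statement about a single round of sampling. It does not cover tanh networks, deeper sampled networks, or resampling based on a residual. The last two combine information from many pairs, and so they are natural candidates for overcoming the lower bound.

\appendix
\section*{Appendix}
\section{Proofs}

We write $\lesssim$ for inequalities whose constants depend only on the fixed parameters, and not on $N$, $f$, or the scale $h$. For $z=(\omega,t)$ let $H_z=\{x:\ip\omega x=t\}$. A function on $\Z$ is \emph{even} if it is invariant under $z\mapsto-z$. Distances in $\Z$ are those of $\R^{D+1}$, and convolutions on $\Z$ act in $t$. For a kernel $K$ on $\R^d$ we put $K_h=h^{-d}K(\cdot/h)$.

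The Radon transform is $Rg(z)=\int_{H_z}g$. Its Fourier transform in $t$ is $\hat g(\tau\omega)$. Let $\kappa$ be a Schwartz function on $\R$ whose Fourier transform vanishes to order $D$ at zero. Then $|\hat\kappa(h\tau)|^2\lesssim|h\tau|^{D-1}$, so Plancherel's theorem in polar coordinates gives, for compactly supported $W\in L^2(\R^D)$,
\begin{equation}\label{eq:bessel}
\int_\Z\Big|\int\kappa\Big(\frac{\ip\omega x-t}h\Big)W(x)\,dx\Big|^2dz\lesssim h^{D+1}\norm W_2^2 .
\end{equation}

\subsection{The optimal distribution}\label{app:upper}

Throughout this subsection, $(s,p)$ is admissible, $f\in\U$ is a Borel function, and $m=(D+3)/2$. The proof has four steps.
\begin{enumerate}
\item We bound the density of the sampled hyperplanes from below.
\item We express the error through a smooth function on $\Z$ that vanishes at these hyperplanes.
\item We show that $f$ has little energy where the density is small.
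\item We sum over scales.
\end{enumerate}

\subsubsection{The law of a sampled hyperplane}

We use the standard identity $B^s_{p,p}=(L^p,W^{r,p})_{s/r,p}$~\cite[Ch.~5]{bs}. It implies that
$\mathcal K(h)=\inf_{f_1}\big(\norm{f-f_1}_p+h^r\norm{\nabla^rf_1}_p\big)$ satisfies
$\int_0^\infty(h^{-s}\mathcal K(h))^p\,dh/h\lesssim1$ and $\mathcal K(h)\lesssim h^s$. By Taylor's formula it follows that
\begin{equation}\label{eq:kernel}
\norm{K_h*f}_p\lesssim h^s\quad\text{if $K\in C_c^\infty(\R^D)$ annihilates polynomials of degree less than $r$.}
\end{equation}
We also use that $B^s_{p,p}\subset L^2$, and that multiplication by a $C_c^\infty$ function is bounded on $B^s_{p,p}$.

\begin{lemma}\label{lem:q}
We have $\iint q_f\lesssim1$. If $a\pm2\ell\omega\in\X$, then
\[
\inf_{\deg P<r}\int_{-\ell}^{\ell}|f(a+y\omega)-P(y)|^p\,dy\lesssim\ell^{1+sp}\int_\R q_f(a,a+y\omega)\,|y|^{D-1}dy .
\]
\end{lemma}
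\begin{proof}
For $s<1$, the first claim holds by definition and the second follows with $P=f(a)$.

Let $s\ge1$. The determinant $A_v(a,a+y)$ is a combination of translates of $f$ with bounded coefficients, and it vanishes on polynomials of degree less than $r$. Its $L^p$ norm in $a$ is therefore $\lesssim\mathcal K(|y|)$, which gives the first claim. Next fix $y\in[\ell,2\ell]$ and let $F(v)=f(a+vy\omega)$. Up to sign, $A_v(a,a+y\omega)$ is the Vandermonde determinant of $v_1,\dots,v_r$ times $F(v_0)-P(v_0)$, where $P$ interpolates $F$ at $v_1,\dots,v_r$. Integrating first in $v_0$ gives $\E_v|A_v|^p\gtrsim\inf_P\int_{-1}^1|F-P|^p$. This is at least $(2\ell)^{-1}$ times the left side of the claim. Multiply by $y^{-1-sp}$ and integrate over $[\ell,2\ell]$.
\end{proof}

Define
\[
\rho(z)=\int_{H_z}\int_\R q_f(a,a+y\omega)\,|y|^{D-1}\,dy\,da .
\]
Writing $b=a+y\omega$ shows that $z_1$ has the density $\int_{H_z}\int_0^\infty\pi(a,a+y\omega)y^{D-1}dy\,da$. The density of $-z_1$ is the corresponding integral over $y<0$. Hence
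\begin{equation}\label{eq:law}
\Prob(z_1\in S\text{ or }-z_1\in S)\gtrsim\int_S(1+\rho)
\end{equation}
for every measurable set $S$ of hyperplanes that come within $\epsilon_I/2$ of $\X'$.

\subsubsection{A dual expression for the error}

There is a nonempty open set of pairs with $\ip{b-a}{x-a}>0$ on $\overline{\X'}$: take $a\in\X\setminus\overline{\X'}$ and $b$ near the projection of $a$ onto $\overline{\X'}$. Their neurons are affine on $\X'$, and any $D$ sampled directions are almost surely linearly independent. Outside an event of probability $\lesssim e^{-cN}$, the span of the neurons and the constants thus contains all affine functions. On that event the error is at most $\norm f\lesssim1$, so we may discard it. We may also assume $f\neq\Phi$.

Let $g=(f-\Phi)/\norm{f-\Phi}$ on $\X'$ and $g=0$ elsewhere. Fix $\chi\in C_c^\infty$ that equals $1$ on $\X'$ and is supported within $\epsilon_I/4$ of $\X'$, and put $u=\chi f$. Since $g$ is orthogonal to the span, $\norm{f-\Phi}=\ip ug$. Define
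\[
G(z)=\ip g{\phi_z}.
\]
As $g$ is orthogonal to affine functions, $G$ is even and vanishes when $H_z$ misses $\X'$. Moreover, $G(\pm z_i)=0$ for all $i$, and $\partial_t^2G=Rg$.

\begin{lemma}\label{lem:reg}
$\norm G_{H^m(\Z)}\lesssim1$.
\end{lemma}
\begin{proof}
The Fourier transform of $G$ in $t$ is $\hat G(\omega,\tau)=-\hat g(\tau\omega)/\tau^2$. We must bound
\[
\int_\R\norm{\hat G(\cdot,\tau)}^2_{H^m(\Sph)}+(1+|\tau|)^{2m}\norm{\hat G(\cdot,\tau)}^2_{L^2(\Sph)}\,d\tau .
\]
For $|\tau|\le1$ the integrand is bounded, because $\hat g$ has bounded derivatives and vanishes to second order at zero. For $|\tau|\ge1$ let $S(\tau)^2=\sum_{|\nu|\le\lceil m\rceil}\norm{\widehat{x^\nu g}(\tau\,\cdot)}^2_{L^2(\Sph)}$. The chain rule gives $\norm{\hat g(\tau\,\cdot)}_{H^j(\Sph)}\lesssim|\tau|^jS(\tau)$ for $j=0$ and $j=\lceil m\rceil$, and interpolation gives it for $j=m$. The integrand is thus $\lesssim|\tau|^{2m-4}S(\tau)^2=|\tau|^{D-1}S(\tau)^2$. By Plancherel's theorem, its integral is $\lesssim\sum_\nu\norm{x^\nu g}_2^2\lesssim1$.
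\end{proof}

Let $\psi=\psi^0*\psi^0$, where $\psi^0\in C_c^\infty(\frac12B)$ is real, radial, and of integral one. Put $n=4D$ and $\kappa=\partial_t^nR\psi$. This is an even function of $t$ alone, supported in $[-1,1]$, with $\hat\kappa(\tau)=\tau^n\hat\psi(\tau\omega)\ge0$. Set
\[
U_h=\kappa_h*\kappa_h*Ru .
\]
We have $\int_0^\infty\hat\kappa(h\tau)^3h^{-D-2}dh=c|\tau|^{D+1}$ with $0<c<\infty$. Plancherel's theorem therefore gives the ridgelet identity
\begin{equation}\label{eq:ridgelet}
\ip ug=-c'\int_0^\infty h^{-D-1}\ip{U_h}{\kappa_h*G}_{L^2(\Z)}\,\frac{dh}h,\qquad c'>0 .
\end{equation}

Fix a small $h_0>0$, depending on $\X'$ and $\epsilon_I$. Parametrize the sphere by radial projection of the $2D$ faces of $[-1,1]^D$. For $h\le h_0$, partition each set (face)$\,\times\,\R$ into dyadic cubes of side $\bar h\in[h,2h)$. We keep only the cubes $Q$ that contain a hyperplane passing within $2h$ of $\supp\chi$, and call them \emph{cells}. They cover the supports of $U_h$ and $G$. Let $Q^*$ be the union of $Q$ and the two adjacent cubes in the $t$ direction. For small $h_0$, \eqref{eq:law} applies to all subsets of $Q^*$. Put
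\[
\lambda_Q=1+\essinf_{Q^*}\rho .
\]
Let $n_0$ be a large integer depending on $D$. Call a level $i\ge0$ \emph{filled} if every cube in the subdivision of $Q^*$ into cubes of side $2^{-i}\bar h/n_0$ contains one of the points $\pm z_j$. Let $d_Q=2^{-i}$ for the largest filled level $i$, and $d_Q=1$ if there is none.

\begin{lemma}\label{lem:zeros}
We have $\norm{\kappa_h*G}_{L^2(Q)}\lesssim(d_Qh)^m|G|_{H^m(Q^*)}$. If some level is filled, the same bound holds for $\norm G_{L^2(Q^*)}$. For every fixed $0<\theta<2m/D$,
\[
\E\,d_Q^{2m}\lesssim\min\{1,(Nh^D\lambda_Q)^{-\theta}\}.
\]
\end{lemma}
\begin{proof}
Let $S$ be a box with all sides comparable to $\ell$. Since $m>D/2$, the Bramble--Hilbert lemma~\cite{dupont} and Sobolev embedding give a polynomial $P$ of degree less than $m$ with $\norm{G-P}_{L^\infty(S)}\lesssim\ell^{m-D/2}|G|_{H^m(S)}$. Taking $S=Q^*$ and using $\kappa_h*P=0$ proves the first claim when no level is filled.

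If level $i$ is filled, divide $Q^*$ into cubes $S$ of side $\ell=2^{-i}\bar h$. For large $n_0$, Markov's inequality for polynomials shows that $\norm P_{L^\infty(S)}$ is at most twice the maximum of $|P|$ over the zeros of $G$ in $S$. Hence $\norm G_{L^2(S)}\lesssim\ell^m|G|_{H^m(S)}$. Summing the squares bounds $\norm G_{L^2(Q^*)}$, and thus also $\norm{\kappa_h*G}_{L^2(Q)}$.

Finally, suppose $\nu=Nh^D\lambda_Q\ge1$, and choose $i$ with $2^{2mi}\asymp\nu^\theta$. By \eqref{eq:law}, level $i$ fails to be filled with probability $\lesssim2^{iD}\exp(-c\nu2^{-iD})$. This is $\lesssim\nu^{-\theta}$, because $2^{iD}\asymp\nu^{\theta D/(2m)}$ and $\theta D<2m$. If the level is filled, then $d_Q^{2m}\lesssim\nu^{-\theta}$.
\end{proof}

For $h>h_0$, the inner product in \eqref{eq:ridgelet} is $\lesssim h^{-1}\norm u_1\norm G_{L^1(\Z)}\lesssim\norm G_{L^2(\Z)}$. By Lemmas~\ref{lem:reg} and~\ref{lem:zeros}, this is $\lesssim e_0:=\sum_Qd_Q^m$, where the sum runs over the finitely many cells of scale $h_0$. For $h\le h_0$, we use Lemma~\ref{lem:zeros}, the Cauchy--Schwarz inequality, and $\sum_Q|G|^2_{H^m(Q^*)}\lesssim1$. We obtain
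\begin{equation}\label{eq:error}
\norm{f-\Phi}\lesssim e_0+\int_0^{h_0}e(h)\,\frac{dh}h,\qquad
e(h)^2=h^{1-D}\sum_Qd_Q^{2m}\norm{U_h}^2_{L^2(Q)},
\end{equation}
with $\E e_0^2\lesssim N^{-\theta}$. On the right side, only the numbers $d_Q$ are random.

\subsubsection{Energy on rarely sampled hyperplanes}

Define the tensor field $V=(\nabla^n\psi)_h*u$ and its directional components
\[
V_\omega=V[\omega,\dots,\omega]=(\partial_\omega^n\psi)_h*u .
\]
Then $RV_\omega(\omega,\cdot)=\kappa_h*Ru(\omega,\cdot)$, and so
\begin{equation}\label{eq:UV}
U_h(z)=\int\kappa_h(\ip\omega x-t)\,V_\omega(x)\,dx .
\end{equation}
By \eqref{eq:kernel} applied to $u$, and by Young's inequality for $V=\psi^0_h*((\nabla^n\psi^0)_h*u)$,
\begin{equation}\label{eq:V}
\norm V_p\lesssim h^s,\qquad\norm V_2\lesssim h^{s-D\delta}=h^\gamma .
\end{equation}
The next lemma is where we use that the weight of a neuron is parallel to its pair.

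\begin{lemma}\label{lem:slab}
Let $S_z=\{x:|\ip\omega x-t|\le h\}$ and $I(z)=h^{-1}\int_{S_z}|V_\omega|^p$. Then $I(z)\lesssim h^{sp}\lambda_Q$ for all $z\in Q$.
\end{lemma}
\begin{proof}
We first remove the cutoff. Let $K=\nabla^n\psi$ and $\tilde V=K_h*f$. By Taylor expansion of $\chi$, the difference $V-\chi\tilde V$ is a combination of the terms $h^{|\nu|}\partial^\nu\chi\cdot((y^\nu K)_h*f)$ with $1\le|\nu|\le r$, plus a remainder of $L^p$ norm $\lesssim h^{r+1}$. Admissibility gives $s<D+1$, so $n\ge2r$, and \eqref{eq:kernel} applies to each $y^\nu K$. Thus $\norm{V-\chi\tilde V}_p\lesssim h^{s+1}$.

Now let $z'=(\omega',t')\in Q^*$. Since $|z-z'|\lesssim h$, we have $\norm{\tilde V_\omega-\tilde V_{\omega'}}_p\lesssim h^{s+1}$. Also, $S_z\cap\supp\chi$ lies in $S'=\{x\in\supp\chi:|\ip{\omega'}x-t'|\le C_1h\}$ for a constant $C_1$. As $p\ge1$,
\[
I(z)\lesssim h^{sp}+h^{-1}\int_{S'}|\tilde V_{\omega'}|^p .
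\]
For $a\in H_{z'}$, let $\mathcal E(a)$ be the left side in Lemma~\ref{lem:q}, with direction $\omega'$ and $\ell=(C_1+1)h$. The kernel $(\partial^n_{\omega'}\psi)_h$ annihilates polynomials of degree less than $r$ on each line parallel to $\omega'$. Let $x\in S'$, and let $x'$ be its projection onto $H_{z'}$. We integrate along these lines first and apply H\"older's inequality twice:
\[
|\tilde V_{\omega'}(x)|^p\lesssim\Big(h^{-D+1-1/p}\int_{H_{z'}\cap\{|a-x'|\le h\}}\mathcal E(a)^{1/p}da\Big)^p
\lesssim h^{-D}\int_{H_{z'}\cap\{|a-x'|\le h\}}\mathcal E(a)\,da .
\]
Each $a$ occurs for a set of points $x$ of volume $\lesssim h^D$. All these $a$ are within $O(h)$ of $\supp\chi$, so Lemma~\ref{lem:q} applies if $h_0$ is small. Therefore $\int_{S'}|\tilde V_{\omega'}|^p\lesssim h^{1+sp}\rho(z')$. Take the essential infimum over $z'\in Q^*$.
\end{proof}

\begin{lemma}\label{lem:energy}
For all $\lambda\ge1$,
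\[
h^{1-D}\norm{U_h}^2_{L^2(\Z)}\lesssim h^{2\gamma},\qquad
h^{1-D}\sum_{Q:\,\lambda_Q\le\lambda}\norm{U_h}^2_{L^2(Q)}\lesssim h^{2(\gamma+\delta)}\lambda^{2\delta}.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:UV} and \eqref{eq:V}, by applying \eqref{eq:bessel} to each component of $V$.

For the second, we split $V$ at a height $A$, as in Marcinkiewicz interpolation. Let $F=\{|V|>A\}$, so that $|F|\lesssim A^{-p}h^{sp}$. Let $U'$ and $U''$ be the contributions of $F^c$ and $F$ to \eqref{eq:UV}. By \eqref{eq:bessel},
\[
\norm{U'}_{L^2(\Z)}^2\lesssim h^{D-1}A^{2-p}h^{sp}.
\]
By H\"older's inequality, $|U''|\lesssim I^{1/p}J^{1-1/p}$ with $J(z)=h^{-1}|S_z\cap F|$. Fubini's theorem gives $\int_\Z I\lesssim h^{sp}$ and $\int_\Z J\lesssim A^{-p}h^{sp}$. On the cells in question, $I\lesssim\lambda h^{sp}$ by Lemma~\ref{lem:slab}. The integral of $|U''|^2$ over them is therefore
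\[
\lesssim\lambda h^{sp}\int_\Z I^{2/p-1}J^{2-2/p}\lesssim\lambda h^{2sp}A^{2-2p},
\]
by H\"older's inequality, since the two exponents are nonnegative and sum to one. For $A^p=\lambda h^{sp+1-D}$, both bounds equal $h^{D-1}h^{2s}(\lambda h^{1-D})^{2\delta}$. Finally, $s-(D-1)\delta=\gamma+\delta$.
\end{proof}

\subsubsection{Summation over scales}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:adm}, we can choose $\theta$ with $\max\{2\delta,\,2(\gamma+\delta)/D\}<\theta<2m/D$. Then $\E e_0^2\lesssim N^{-2\alpha}$. Put $\lambda_0=\max\{1,(Nh^D)^{-1}\}$. Group the cells into those with $\lambda_Q\le2\lambda_0$ and those with $2^j\lambda_0<\lambda_Q\le2^{j+1}\lambda_0$, $j\ge1$. Lemmas~\ref{lem:zeros} and~\ref{lem:energy} give
\[
\E\,e(h)^2\lesssim\sum_{j\ge0}h^{2(\gamma+\delta)}(2^j\lambda_0)^{2\delta}(2^j\lambda_0Nh^D)^{-\theta}
\lesssim h^{2(\gamma+\delta)}\lambda_0^{2\delta}(\lambda_0Nh^D)^{-\theta}.
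\]
On the finest scales we use the first bound of Lemma~\ref{lem:energy} instead. This yields
\[
\big(\E\,e(h)^2\big)^{1/2}\lesssim
\begin{cases}
h^{\gamma+\delta}(Nh^D)^{-\theta/2},& h\ge N^{-1/D},\\
N^{-\delta}h^{\gamma-(D-1)\delta},& N^{-1/(D-1)}\le h\le N^{-1/D},\\
h^\gamma,& h\le N^{-1/(D-1)}.
\end{cases}
\]
The right side equals $N^{-(\gamma+\delta)/D}$ at $h=N^{-1/D}$ and $N^{-\gamma/(D-1)}$ at $h=N^{-1/(D-1)}$. The power of $h$ is negative in the first range and positive in the third. In the second it is nonzero unless $\gamma=(D-1)\delta$. The integral against $dh/h$ is thus $\lesssim N^{-\alpha}$, with a factor $\log N$ in the exceptional case. Minkowski's inequality in \eqref{eq:error} finishes the proof.
\end{proof}

For uniform pairs, Lemma~\ref{lem:zeros} holds with $1$ in place of $\lambda_Q$. The first bound of Lemma~\ref{lem:energy} then gives $\E\,e(h)^2\lesssim h^{2\gamma}\min\{1,(Nh^D)^{-\theta}\}$, and hence the rate $N^{-\gamma/D}$. This proves the last sentence of Theorem~\ref{thm:lower}.

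\subsection{Finite training sets}\label{app:data}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Since $s<1$, the clipped function $f_L=[f]_L$ lies in $\U$. By Sobolev embedding, $\norm f_\nu\lesssim1$ for $\nu=2D/(D-2\gamma)$. Hence $\norm{f-f_L}^2\lesssim L^{2-\nu}\le N^{-1}\le N^{-2\alpha}$, where we used $\alpha\le s/D<1/2$.

Each candidate is accepted with a probability in $[1/T,1]$, and $T$ is polynomial in $N$. If $C_*$ is large, then with probability $1-O(e^{-cN})$ at least $N$ pairs are accepted and $M'\gtrsim M$ points enter the least squares fit. The complementary event contributes $O(L^2e^{-cN})$ to the mean squared error.

On the good event, the retained pairs are independent, with density $\gtrsim1+q_{f_L}\mathbf 1_{|b-a|\ge\ell_0}$. Use this truncated weight in the definition of $\rho$. In Lemma~\ref{lem:q}, the omitted range $|y|<\ell_0$ contributes at most $2\ell_0(2L)^p\lesssim N^{-3}$ to the left side. This is $\lesssim h^{1+sp}$ for $h\ge1/N$. So Lemma~\ref{lem:slab} remains true for $h\ge N^{-1/(D-1)}$, which is the only range in which it was needed. The bound of Theorem~\ref{thm:upper} therefore holds for the distance $\varepsilon_N$ from $f_L$ to the span of the neurons and the constants.

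We now apply~\cite[Theorem~11.3]{gyorfi}. It concerns least squares over a linear space of dimension at most $N+1$, from $M'$ independent noiseless samples of a function bounded by $L$. It states that the fit, clipped at $L$, has mean squared error $\lesssim L^2(N+1)(1+\log M')/M'+\varepsilon_N^2$. We use it conditionally on the hidden layer, which is independent of the second half of the data. For large $C_*$, the first term is $\lesssim1/N$.
\end{proof}

\subsection{Distant neurons cannot replace a missing one}\label{app:local}

Our lower bounds allow arbitrarily large output coefficients, so we must control their cancellations.

\begin{lemma}\label{lem:cancel}
There are $C,J$ depending only on $D$ such that, for every network with $N$ neurons and every smooth even function $E$ on $\Z$ supported in $\{|t|\le1/2\}$,
\[
\Big|\sum_{i=1}^Nc_iE(z_i)\Big|\lesssim N^C\norm E_{C^J}\norm\Phi_{L^2(B)} .
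\]
\end{lemma}
\begin{proof}
It suffices to find $g\in L^2(B)$ with $\int g=0$, $\ip g{\phi_{z_i}}=E(z_i)$ for all $i$, and $\norm g_2\lesssim N^C\norm E_{C^J}$.

Extend $E$ smoothly to $[-1,1]^{D+1}$. By Jackson's theorem, $E=\sum_{j\ge0}E_j$ on $\Sph\times[-1,1]$, where $E_j$ is a polynomial in $(\omega,t)$ of degree at most $2^j$ with $|E_j|\lesssim2^{-jJ}\norm E_{C^J}$ on the cube. After symmetrization, each $E_j$ is even.

Fix an even $v_0\in C_c^\infty(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$. For a given $j$ put $d=2^{j+1}$. Choose an even $v\in C_c^\infty(-1,1)$ with $0\le v\le1$ that vanishes at all $\pm t_i$, equals $1$ on $[-1,1]$ outside a set of measure $(d+1)^{-2}$, and satisfies $|v^{(l)}|\lesssim(Nd^2)^l$ for $l\le\lceil m\rceil$. Here again $m=(D+3)/2$. Polynomials of degree at most $d$ satisfy $\norm P_\infty^2\le\frac12(d+1)^2\norm P_2^2$ on $[-1,1]$, and hence $\int vP^2\ge\frac12\norm P_2^2$. There is thus a unique such $P$ for which
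\[
T_j=v_0-vP
\]
is orthogonal to all polynomials of degree at most $d$. It is even, and $\norm P_2\lesssim1$. Note that $T_j(t_i)=v_0(t_i)$ for all $i$.

Let $G_j=E_jT_j$. By Markov's inequality, its $t$-derivatives up to order $\lceil m\rceil$ are $\lesssim(N2^j)^C2^{-jJ}\norm E_{C^J}$, where $C$ does not depend on $J$. Expand $G_j=\sum_YY(\omega)G_{j,Y}(t)$ in homogeneous harmonic polynomials $Y$ of degrees $l\le2^j$. Each $G_{j,Y}$ is supported in $[-1,1]$, has the parity of $l$, and has vanishing moments up to order $2^j$. Its Fourier transform is therefore $\tau^lF_Y(\tau^2)$ with $F_Y$ entire. Define
\[
\hat g_j(\xi)=-(\xi\cdot\xi)\sum_YY(\xi)F_Y(\xi\cdot\xi).
\]
For complex $\xi$ we have $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$, so $g_j$ is supported in $B$ by the Paley--Wiener theorem. By construction, $\int g_j=0$ and $Rg_j=\partial_t^2G_j$. Two integrations by parts give $\ip{g_j}{\phi_z}=G_j(z)$. Moreover,
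\[
\norm{g_j}_2^2\asymp\iint|\tau|^{D+3}|\hat G_j(\omega,\tau)|^2d\tau\,d\omega\lesssim\big((N2^j)^C2^{-jJ}\norm E_{C^J}\big)^2 .
\]
Take $J>C$ and $g=\sum_jg_j$. Then $\ip g{\phi_{z_i}}=v_0(t_i)E(z_i)=E(z_i)$.
\end{proof}

Fix a real, even, nonzero Schwartz function $\eta$ with $\hat\eta$ supported in $\{1\le|\tau|\le2\}$. Fix $0\le\chi_0\in C_c^\infty(\frac12B)$ that equals $1$ on $\frac13B$. For $z\in\Z$ with $|t|\le1$, define the test function
\[
g_z(x)=h^2\,\Delta_x\Big[\chi_0(x)\,\eta\Big(\frac{\ip\omega x-t}h\Big)\Big],
\]
where $\Delta_x$ is the Laplacian. It is orthogonal to affine functions, and $\norm{g_z}_2\lesssim h^{1/2}$. Fix $0<\varepsilon<1/4$. We say that $z'$ is \emph{near} $z$ if it is within $h^{1-\varepsilon}$ of $z$ or of $-z$.

\begin{lemma}\label{lem:local}
If $\Phi$ has $N\le h^{-D}$ neurons and none of them is near $z$, then $|\ip\Phi{g_z}|\lesssim h^A\norm\Phi$ for every fixed $A$.
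\end{lemma}
\begin{proof}
The Laplacian of $\phi_{z'}$ is the surface measure of $H_{z'}$. Therefore
\[
G_z(z'):=\ip{g_z}{\phi_{z'}}=h^2\int_{H_{z'}}\chi_0(x)\,\eta\Big(\frac{\ip\omega x-t}h\Big)dx .
\]
This function of $z'$ is smooth, even, and supported in $\{|t'|\le1/2\}$. Suppose that $z'$ has distance at least $h^{1-\varepsilon}/2$ from $\pm z$. There are two cases.

If $\omega'$ has distance at least $h^{1-\varepsilon}/8$ from $\pm\omega$, the argument of $\eta$ has a gradient of size $\gtrsim h^{-\varepsilon}$ along $H_{z'}$. Since $\eta$ has bounded antiderivatives of all orders, repeated integration by parts shows that $G_z(z')$ is smaller than any power of $h$. Otherwise we may assume $|\omega'-\omega|<h^{1-\varepsilon}/8$. Then $|t'-t|\ge3h^{1-\varepsilon}/8$, and the argument of $\eta$ has modulus at least $h^{-\varepsilon}/4$ on $H_{z'}\cap\frac12B$. The decay of $\eta$ gives the same conclusion.

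Derivatives of $G_z$ are sums of integrals of the same type, multiplied by fixed powers of $1/h$, so they obey the same bounds. Multiply $G_z$ by an even cutoff at scale $h^{1-\varepsilon}$ that vanishes within $h^{1-\varepsilon}/2$ of $\pm z$ and equals $1$ at all points not near $z$. The product $E$ has a $C^J$ norm smaller than any power of $h$, and $\ip\Phi{g_z}=\sum_ic_iE(z_i)$. Apply Lemma~\ref{lem:cancel}.
\end{proof}

\subsection{Lower bounds on Besov balls}\label{app:lower}

Fix a nonzero radial $\zeta\in C_c^\infty(B)$. Let $F$ be a sum of $K$ disjointly supported bumps $\pm\zeta((\cdot-x_i)/h)$. Then $\norm{\Delta_y^rF}_p\lesssim\min\{1,|y|/h\}^r(Kh^D)^{1/p}$, and so
\begin{equation}\label{eq:bump}
\norm F_{s,p}\lesssim h^{-s}(Kh^D)^{1/p}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $h$ be small and $1\le K\le1/h$. Choose $K$ cubes in $\frac14B$ of volume $\asymp1/K$, at mutual distances larger than $2h$. Let $x_i$ be uniform in the $i$th cube and let $\sigma_i$ be uniform signs, all independent. For $F=\sum_i\sigma_i\zeta((\cdot-x_i)/h)$ we have
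\[
\ip F{g_z}=h^DW(z),\qquad W(z)=\sum_i\sigma_i\Theta\Big(\frac{\ip\omega{x_i}-t}h\Big),\qquad\Theta(v)=\int\zeta(y)\eta''(v+y_1)\,dy .
\]
The Schwartz function $\Theta$ is nonzero, because $\hat\zeta$ is analytic. Integrals in $z$ are taken over $|t|\le1$. We have $\E\int W^2\asymp Kh$. The densities of the $x_i$ sum to $O(K)$, so $\E W(z)^2\lesssim Kh\le1$ for every $z$. Expanding the fourth power then gives
\[
\E\int W^4\lesssim Kh+\int(\E W^2)^2\lesssim Kh .
\]
For a small constant $c_1$, some realization therefore satisfies $\int W^2-(c_1Kh\int W^4)^{1/2}\gtrsim Kh$. Fix it. By the Cauchy--Schwarz inequality, $\int_{\Omega^c}W^2\gtrsim Kh$ for every set $\Omega$ of measure at most $c_1Kh$.

Suppose that $Nh^{D(1-\varepsilon)}\le c_2Kh$ with $c_2$ small. Let $\Phi$ be any network with $N$ neurons and $\norm{F-\Phi}\le\norm F$, so that $\norm\Phi\lesssim1$. The set $\Omega$ of points near one of its neurons has measure at most $c_1Kh$. We apply \eqref{eq:bessel} to the terms obtained by expanding the Laplacian in $g_z$, and then Lemma~\ref{lem:local}:
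\[
h^{D+1}\norm{F-\Phi}^2\gtrsim\int_{\Omega^c}|\ip{F-\Phi}{g_z}|^2dz\gtrsim h^{2D}Kh .
\]
Hence $\norm{F-\Phi}\gtrsim(Kh^D)^{1/2}$. This also holds when $\norm{F-\Phi}>\norm F$. By \eqref{eq:bump}, the function $f=F/\norm F_{s,p}$ has distance $\gtrsim h^\gamma K^{-\delta}$ from all networks with $N$ neurons.

The choice $K=1$, $h\asymp N^{-1/(D-1-\varepsilon D)}$ gives the exponent $\gamma/(D-1-\varepsilon D)$. The choice $K=\lfloor1/h\rfloor$, $h\asymp N^{-1/(D-\varepsilon D)}$ gives $(\gamma+\delta)/(D-\varepsilon D)$. The smaller of the two tends to $\alpha$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $K$ be a large constant multiple of $N$, and let $h\asymp K^{-1/D}$. Take $K$ disjointly supported bumps $\zeta_j=h^{s-D/p}\zeta((\cdot-x_j)/h)$ in $B$. Then $\norm{\zeta_j}_{s,p}\lesssim1$ and $\beta:=\norm{\zeta_j}\asymp h^\gamma$. By orthogonality, every space $\mathcal V$ of dimension at most $K/2$ satisfies
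\begin{equation}\label{eq:width}
\frac1K\sum_j\operatorname{dist}(\zeta_j,\mathcal V)^2\ge\frac{\beta^2}2 .
\end{equation}
Taking expectations gives the data-agnostic case, which is classical.

For \eqref{eq:swim}, let $f_j=f_0+\zeta_j$, where $f_0\in C_c^\infty$ equals the first coordinate function on $\X$. Pairs outside $B$ show that the normalizing constant is $\gtrsim1$. As $D\ge2$, the density of a sampled neuron at $z$ is
\[
\lesssim\int_{H_z\cap\X}\int_0^{\operatorname{diam}\X}\Big(1+\frac{|\zeta_j(a)|+|\zeta_j(a+y\omega)|}y\Big)y^{D-1}dy\,da
\lesssim1+\int_{H_z}|\zeta_j|+\norm{\zeta_j}_1 .
\]
This is $\lesssim1+h^{\gamma+D/2-1}\lesssim1$. The density is thus at most a constant $A$ times the uniform density on the hyperplanes that meet $\X$.

By rejection sampling, we can generate the $N$ neurons from one sequence of uniform proposals, the same for all $j$. On average $AN$ proposals are needed, so $\lceil4AN\rceil$ suffice with probability at least $3/4$. Let $\mathcal V$ be spanned by these proposals and the affine functions. The mean squared error for $f_j$ is at least $\E\operatorname{dist}(\zeta_j,\mathcal V)^2-\beta^2/4$. By \eqref{eq:width}, this is at least $\beta^2/4$ for some $j$. Finally, multiply $f_j$ by a constant to bring it into $\U$. This does not change the law of the pairs.
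\end{proof}

\subsection{Local rules on Barron's class}\label{app:barron}

We use Kergin interpolation~\cite{kergin,micchelli}. For smooth $F$ and points $x_1,\dots,x_k$, the polynomial
\[
P(x)=\sum_{j=0}^{k-1}\int_{\Sigma_j}\nabla^jF\Big(\sum_{i=1}^{j+1}\sigma_ix_i\Big)[x-x_1,\dots,x-x_j]\,d\sigma
\]
has the same data as $F$, in the sense of Definition~\ref{def:rule}. Here $\Sigma_j$ is the standard $j$-simplex, with total mass $1/j!$. For points in $\X$, the coefficients of $P$ are $\lesssim\norm F_{C^{k-1}}$, however close the points are to each other.

\begin{proof}[Proof of Theorem~\ref{thm:barron}]
Let $h=c_3N^{-1/(D-\varepsilon D)}$, with $c_3>0$ small.

\emph{A random target.} Choose $\vartheta\in C_c^\infty(-1,1)$ with $\int\vartheta''\eta>0$. For $z$ uniform in $\Sph\times[-\frac14,\frac14]$, define the ridge
\[
F_z(x)=h^{k-1}\vartheta\Big(\frac{\ip\omega x-t}h\Big)=h^{k-3}\int_\R\vartheta''\Big(\frac{t'-t}h\Big)\phi(\ip\omega x-t')\,dt' .
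\]
Then $\norm{F_z}_{\mathcal B}\lesssim h^{k-2}\le1$ and $\norm{F_z}_{C^{k-1}}\lesssim1$. Let $L$ be a constant that bounds the coefficients of all Kergin interpolants of all $F_z$ at $k$ points of $\X$.

Fix finitely many $\beta_j\in C_c^\infty$ that sum to one on $\overline\X$ and have supports of diameter at most $1/(16k)$. Call $j$ \emph{quiet} if $\supp\beta_j$ meets $\supp F_z$. Given $z$, let $P_j$ be polynomials of degree less than $k$ with independent coefficients. These are uniform in $[-L,L]$ if $j$ is quiet, and uniform in $[-2L,2L]$ otherwise. Put
\[
f=c_4\Big(F_z+\sum_j\beta_jP_j\Big).
\]
The background $\sum_j\beta_jP_j$ has a fixed compact support, and all its derivatives are bounded independently of $h$. Its Barron norm is therefore bounded~\cite{ema}. We choose the constant $c_4>0$ so that always $\norm f_{\mathcal B}\le1$.

By integration by parts, the inner product of the background with $g_z$ is smaller than any power of $h$. On the other hand, $\ip{F_z}{g_z}=h^k\big(R\chi_0(z)\int\vartheta''\eta+O(h)\big)$. So every realization satisfies
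\begin{equation}\label{eq:signal}
\ip f{g_z}\gtrsim h^k .
\end{equation}
In particular, $f$ is not affine. For fixed $h$, it ranges over a bounded subset of $C^\infty(\overline\X)$. Hence $0<\E\Lambda(f)<\infty$.

\emph{The data do not reveal the ridge.} Fix a candidate $o$. Let $\nu_o$ be the law of the data of $c_4\sum_j\beta_jP_j$ at $o$ when all coefficients are uniform in $[-2L,2L]$. We claim that, as measures,
\begin{equation}\label{eq:mask}
\operatorname{Law}(y_f(o)\mid z)\le C_5\,\nu_o\quad\text{for every }z,\qquad\operatorname{Law}(y_f(o))\ge\tfrac12\nu_o ,
\end{equation}
where $C_5$ does not depend on $o$ or $h$.

Let $P$ be the Kergin interpolant of $F_z$ at the points of $o$. On $\X$ we have $F_z=\sum_{j\text{ quiet}}\beta_jF_z$. By the product rule, $f$ thus has the same data as $c_4\sum_j\beta_j(P_j+\mathbf 1_{j\text{ quiet}}P)$. The coefficients of these shifted polynomials are uniform on a box inside the reference box, and each side of that box is at least half as long as the reference side. This proves the first inequality.

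For the second, note that $H_z$ passes within $h+1/(16k)$ of one of the $k$ points with probability at most $4k(h+1/(16k))\le1/2$. If this does not happen, then $F_z$ and all quiet $\beta_j$ vanish near the points. The conditional law of the data is then exactly $\nu_o$.

\emph{The rule misses the ridge.} Let $\mathrm{hit}(z,f)$ be the probability that one neuron drawn by the rule for $f$ is near $z$. A fixed neuron is near the random $z$ with probability $\lesssim h^{D(1-\varepsilon)}$. We weight each target by its normalizing constant, which cancels the denominator of the sampling density. By Tonelli's theorem and both parts of \eqref{eq:mask},
\begin{align*}
\E\big[\Lambda(f)\,\mathrm{hit}(z,f)\big]
&=\int_O\E\big[w(o,y_f(o))\,\mathbf 1\{z(o,y_f(o))\text{ is near }z\}\big]\,d\mu(o)\\
&\lesssim h^{D(1-\varepsilon)}\int_O\int w(o,y)\,d\nu_o(y)\,d\mu(o)
\ \lesssim\ h^{D(1-\varepsilon)}\,\E\Lambda(f).
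\end{align*}
The constants do not depend on the rule. Since $0<\E\Lambda(f)<\infty$, some realization $(z,f)$ has $\mathrm{hit}(z,f)\lesssim h^{D(1-\varepsilon)}$. For small $c_3$, this is at most $1/(2N)$. Fix this realization. With probability at least $1/2$, none of the $N$ neurons is near $z$.

\emph{The error.} On this event, let $\Phi$ be any network on these neurons. If $\norm{f-\Phi}>1$, there is nothing to prove. Otherwise $\norm\Phi\lesssim1$, so Lemma~\ref{lem:local} and \eqref{eq:signal} give $\ip{f-\Phi}{g_z}\gtrsim h^k$. Since $\norm{g_z}_2\lesssim h^{1/2}$,
\[
\norm{f-\Phi}\gtrsim h^{k-1/2}\asymp N^{-\frac{2k-1}{2D(1-\varepsilon)}} .
\]
Choosing $\varepsilon$ small in terms of $\epsilon$ completes the proof.
\end{proof}

\end{document}
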